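# Passivity of quadratic-bilinear reduced-order models of the Toda lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Toda lattice can be reduced by lifting it to quadratic-bilinear form and then projecting. We ask when the result is passive with respect to forces on all particles. First we take the spring forces as auxiliary variables and use one-sided split congruence with equal block sizes and nonsingular coupling. If these variables are differentiated once and the projection is energy-weighted, the reduced model is passive exactly when its quadratic term defines a Jordan algebra. Otherwise it is a perpetual motion machine. If they are differentiated twice, passivity forces the auxiliary basis to be a lumping of springs. We then prove that, for two or more particles, no finite-dimensional lifting has only passive orthogonal projections. An explicit infinite-dimensional lifting does. Its interpolatory projections are computable in finitely many operations and match symmetric transfer functions of any level at the usual reduced order.

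**Novelty statement.** We give exact passivity criteria for reduced lifted Toda lattices and characterize the mechanical systems with at least two degrees of freedom that have a finite lifting with only passive orthogonal projections. We also construct passive quadratic interpolants.

## 1 Introduction

A mechanical system at rest in its ground state cannot deliver more work than it receives. An example is the Toda lattice [16] with $\ell\ge2$ particles,

$$M\ddot q+D\dot q+\Gamma^{\mathsf T}z=f,\qquad z_j=e^{k_j(\Gamma q)_j}-1. \tag{1}$$

Here $(\Gamma q)_j=q_j-q_{j+1}$ with $q_{\ell+1}=0$. The matrices $M=\operatorname{diag}(m_j)\succ0$, $D=\operatorname{diag}(d_j)\succeq0$ and $\kappa=\operatorname{diag}(k_j)\succ0$ contain the masses, damping and stiffness coefficients, and $f$ is the external force. The term $\Gamma^{\mathsf T}z$ is the gradient of

$$\Phi(q)=\sum_{j=1}^{\ell}k_j^{-1}\big(e^{k_j(\Gamma q)_j}-1-k_j(\Gamma q)_j\big)\ge0. \tag{2}$$

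Lifting [10] removes the exponentials by treating $z$ as an additional state. Write $v=\dot q$, and let $\odot$ denote the entrywise product. The equation $M\dot v=f-Dv-\Gamma^{\mathsf T}z$ is then completed by either of

$$\kappa^{-1}\dot z=(\mathbf 1+z)\odot\Gamma v, \tag{3}$$

$$\kappa^{-1}\ddot z=\dot z\odot\Gamma v+(\mathbf 1+z)\odot\Gamma M^{-1}(f-Dv-\Gamma^{\mathsf T}z). \tag{4}$$

Benner, Gugercin and Werner [1] differentiate twice, as in (4), and reduce the lifted system by interpolating multivariate transfer functions. They project original and auxiliary variables separately. This split congruence preserves passivity for linear circuits [12]. Yet six of the ten reduced lattices in [1, Table 2] are unstable in simulation. This raises two questions. Which reduced lattices still have an energy? Is there a lifting for which all of them do?

The closest earlier results are sufficient conditions. Chaturantabut, Beattie and Gugercin [5] obtain passive, non-quadratic reduced models by port-Hamiltonian projection and hyperreduction, including for a Toda lattice. Cai and Pogudin [4] construct liftings of polynomial systems that preserve linear stability of equilibria, before any projection. Energy-preserving quadratic terms are a standard tool for Galerkin models in fluid mechanics [14]. Sharma, Draxl Giannoni and Kramer [15] show by example that projection can destroy conservation of the lifted energy. They restore it by choosing variables in which the energy is quadratic, assuming that finitely many such variables close the equations.

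In this paper, we prove the following.

- For (3) with energy-weighted split congruence, equal block sizes and nonsingular coupling, the reduced model is passive exactly when its quadratic term is a Jordan product (Theorem 1). This fails for almost all first-level interpolation bases at $r$ positive points, $2\le r<\ell$ (Proposition 1).
- For (4), under similar assumptions, a passive reduced model must lump springs together. This excludes interpolation bases with $r<\ell$ at all but finitely many points (Theorem 2).
- For $\ell\ge2$, a finite lifting has only passive orthogonal projections only if the potential is a sum of squares of a specific kind, and such a representation suffices to construct one. The potential (2) has none (Theorem 3 and Corollary 1).
- An exact infinite lifting yields passive interpolants with the usual bound on the reduced order (Theorem 4).

Passivity refers to forces on all particles, except in Theorem 1(b), which treats a single input under weak damping. We make no claim about the individual simulations in [1].

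Section 2 collects definitions. Section 3 treats the liftings (3) and (4), and Section 4 treats general liftings. Section 5 concludes the paper.

## 2 Mathematical preliminaries

### 2.1 Passivity and split congruence

Consider a model with input $f\in\mathbb R^\ell$ and an output $y\in\mathbb R^\ell$ that represents $v$. It is *passive* [17] if $\int_0^Tf^{\mathsf T}y\,dt\ge0$ for the zero initial state, all piecewise continuous $f$, and all $T$ up to which the solution exists.

Split congruence uses $v\approx V\hat v$ and $z\approx U\hat z$ with $V,U\in\mathbb R^{\ell\times r}$, and has the output $y=V\hat v$. We normalize the bases and abbreviate:

$$V^{\mathsf T}MV=I,\qquad U^{\mathsf T}\kappa^{-1}U=I,\qquad \hat D=V^{\mathsf T}DV,\qquad G=U^{\mathsf T}\Gamma V .$$

For both liftings, the reduced momentum equation is

$$\dot{\hat v}=-\hat D\hat v-G^{\mathsf T}\hat z+V^{\mathsf T}f . \tag{5}$$

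The supplied power is therefore

$$f^{\mathsf T}y=\tfrac{d}{dt}\tfrac12|\hat v|^2+\hat v^{\mathsf T}\hat D\hat v+\langle\hat z,G\hat v\rangle . \tag{6}$$

### 2.2 Symmetric transfer functions

Fix $b\in\mathbb R^\ell$ and $\sigma\in\mathbb C^N$. Let $\Lambda\subset\mathbb N_0^N\setminus\{0\}$ be a finite set that contains every nonzero multi-index below any of its elements. Put $s_\beta=\sum_i\beta_i\sigma_i$. We call $(\sigma,\Lambda)$ *admissible* if $\operatorname{Re}s_\beta>0$ for all $\beta\in\Lambda$. If $D\succ0$, nonzero imaginary $s_\beta$ are also allowed.

For $f=b\sum_i\varepsilon_ie^{\sigma_it}$, equation (1) then has a unique formal solution $q=\sum_{\beta\in\Lambda}q_\beta\,\varepsilon^\beta e^{s_\beta t}$, modulo monomials $\varepsilon^\beta$ with $\beta\notin\Lambda\cup\{0\}$. Put $v_\beta=s_\beta q_\beta$. For any output matrix $C_{\mathrm v}$, the vector $C_{\mathrm v}v_\beta$ is, up to a constant factor, the symmetric transfer function of level $|\beta|$, evaluated with $\sigma_i$ repeated $\beta_i$ times.

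For $b=e_1$, the first-level vectors are

$$q(\sigma)=(\sigma^2M+\sigma D+\Gamma^{\mathsf T}\kappa\Gamma)^{-1}e_1,\qquad z(\sigma)=\kappa\Gamma q(\sigma).$$

Cramer's rule for this tridiagonal system gives

$$z_j(\sigma)\sim c_j\sigma^{-2j}\quad\text{as }\sigma\to\infty,\qquad c_j>0. \tag{7}$$

### 2.3 Jordan algebras

For a bilinear product $\circ$ on $\mathbb R^r$, write $L_az=R_za=a\circ z$ and $z^{k+1}=L_z^kz$. The product is *Jordan* if it is commutative and $[L_z,L_{z^2}]=0$ for all $z$. We use three classical facts.

- **(J1)** In a Jordan algebra, $L_{z^3}=3L_{z^2}L_z-2L_z^3$ [7, Ch. II].
- **(J2)** A finite-dimensional real Jordan algebra without nonzero nilpotent elements is semisimple and hence has a unit [13, Ch. IV].
- **(J3)** A unital Jordan algebra in which all $L_a$ are symmetric is an orthogonal sum of simple ideals. On each of them, $\langle a,z\rangle=c\operatorname{tr}(a\circ z)$ with $c>0$. Elements have real eigenvalues, whose sum and product are $\operatorname{tr}$ and $\det$. The derivative of $\log\det$ at $y$ in the direction $a$ is $\operatorname{tr}(y^{-1}\circ a)$ [7, Ch. III].

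## 3 Reduced lattices with spring forces as auxiliary variables

Throughout this section, we assume that the coupling matrix $G$ is nonsingular.

### 3.1 One differentiation

Multiplying (3) by $U^{\mathsf T}$ is the orthogonal projection in the energy inner product of the linearized lattice. It gives

$$\dot{\hat z}=a+a\circ\hat z,\qquad a=G\hat v,\qquad a\circ z:=U^{\mathsf T}\big[(\Gamma VG^{-1}a)\odot(Uz)\big]. \tag{8}$$

Every $L_a$ is symmetric. If $\operatorname{span}U=\kappa\Gamma\operatorname{span}V$, we call the bases *compatible*. In that case $\kappa\Gamma VG^{-1}=U$. The product $\circ$ is then the entrywise product on $\operatorname{span}U$, followed by orthogonal projection with the weights $1/k_j$.

**Theorem 1.** *For the reduced model (5), (8), the following are equivalent.*

1. *The model is passive.*
2. *For some $C^1$ function $E$ near $0$, the quantity $\frac12|\hat v|^2+E(\hat z)$ does not increase along unforced solutions near $0$.*
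3. *The product $\circ$ is Jordan.*

*In this case, solutions that start at rest exist for all times. Otherwise:*

**(a)** *There are arbitrarily small periodic forces under which $(\hat v,\hat z)$ starts at rest, is periodic, and delivers positive work in each period.*

**(b)** *Define $\mathcal Z=\{z:\langle x\circ z-z\circ x,z\rangle=0\text{ for all }x\}$ if $\circ$ is not commutative, and $\mathcal Z=\{z:z\circ z^3=z^2\circ z^2\}$ if it is. This is a proper algebraic subset of $\mathbb R^r$. Suppose that $\hat b=GV^{\mathsf T}b\notin\mathcal Z$ and that $(GG^{\mathsf T},\hat b)$ is controllable. Then, for all sufficiently small $D$, a single input $f=bu(t)$ produces a cycle that starts at rest and delivers positive work.*

*Proof.* **Step 1: the work form.** Near $0$, define the analytic one-form

$$\omega_z(x)=\langle z,(I+R_z)^{-1}x\rangle=\sum_{k\ge0}(-1)^k\omega^k_z(x),\qquad \omega^k_z(x)=\langle z,R_z^kx\rangle .$$

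By (8), the last term in (6) equals $\omega_{\hat z}(\dot{\hat z})$. The form $\omega^0$ is exact. Symmetry of the $L_a$ gives

$$d\omega^1_z(y,x)=2\langle x\circ y-y\circ x,z\rangle. \tag{9}$$

Hence $\omega^1$ is closed exactly when $\circ$ is commutative. In that case, $\omega^k_z(x)=\langle z^{k+1},x\rangle$. The Jacobian of $z^3$ is $L_{z^2}+2L_z^2$, which is symmetric, so $\omega^2$ is closed. The Jacobian of $z^4$ is $L_{z^3}+L_zL_{z^2}+2L_z^3$, so

$$d\omega^3_z(y,x)=\langle[L_z,L_{z^2}]y,x\rangle. \tag{10}$$

Thus, if $\circ$ is not Jordan, then $\omega$ is not closed, and its first nonclosed term is $\omega^k$ with $k\in\{1,3\}$.

**Step 2: necessity and (a).** Under condition 2,

$$dE_z\big((I+R_z)G\hat v\big)-\langle z,G\hat v\rangle\le\hat v^{\mathsf T}\hat D\hat v$$

for all small $z$ and $\hat v$. The left side is linear in $\hat v$, so it vanishes. Hence $dE=\omega$, and condition 3 follows.

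If condition 3 fails, there are arbitrarily small smooth loops based at $0$ with $\oint\omega<0$. Let $\hat z$ traverse one in time $T$, resting near both ends. Then (8) determines $\hat v$, and $f=MV(\dot{\hat v}+\hat D\hat v+G^{\mathsf T}\hat z)$ realizes the motion. By (6), the supplied work is $\oint\omega+O(1/T)$. Taking $T$ large and repeating the loop proves (a). In particular, condition 1 implies condition 3.

**Step 3: sufficiency.** Let $\circ$ be Jordan and put $\mathcal A_0=\{a:L_a=0\}$. The trilinear form $\langle a\circ z,x\rangle$ is symmetric, so $\mathcal A_0^\perp$ contains all products and is an ideal.

If $z\in\mathcal A_0^\perp$ is nilpotent, symmetry of $L_z$ gives $z^2=0$. By (J1), $L_z^3=0$. Hence $L_z=0$ and $z=0$. By (J2) and (J3), $\mathcal A_0^\perp$ is a sum of simple ideals with units $\mathbf e_i$ and constants $\gamma_i>0$. Decompose $z=z_0+\sum_iz_i$ accordingly and set

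$$E(z)=\tfrac12|z_0|^2+\sum_i\gamma_i\big(\operatorname{tr}z_i-\log\det(\mathbf e_i+z_i)\big)$$

on the set where all eigenvalues of all $z_i$ exceed $-1$. Each bracket is a sum of terms $\lambda-\log(1+\lambda)$. Thus $E\ge0$, $E(0)=0$, and the sublevel sets of $E$ are compact.

Along (8), we have $\dot z_0=a_0$ and $\dot z_i=a_i\circ(\mathbf e_i+z_i)$. Therefore $\frac{d}{dt}\log\det(\mathbf e_i+z_i)=\operatorname{tr}a_i$ and $\dot E=\langle\hat z,a\rangle$. Now (6) reads

$$\tfrac{d}{dt}\big(\tfrac12|\hat v|^2+E\big)=f^{\mathsf T}y-\hat v^{\mathsf T}\hat D\hat v .$$

This gives conditions 1 and 2 and global existence.

**Step 4: a single input.** Let $\eta=\omega^k$ be the first nonclosed term. By (9) and (10), $\mathcal Z=\{z:d\eta_z(z,\cdot)=0\}$. If this were all of $\mathbb R^r$, Cartan's formula for the Euler vector field would give $(k+2)\eta=d(\eta_z(z))$, so $\eta$ would be closed. Hence $\mathcal Z$ is proper.

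Let $D=0$ and $K=GG^{\mathsf T}$. The linearized model is $\ddot z+Kz=\hat bu$. Every smooth, compactly supported scalar function $\phi$ gives a solution

$$u=\det(\partial_t^2+K)\phi,\qquad z=\operatorname{adj}(\partial_t^2+K)\hat b\,\phi=\sum_{i=0}^{r-1}p_i\phi^{(2i)} .$$

Here $p_{r-1}=\hat b$, and the $p_i$ form a basis by controllability. Let $x_i=\phi^{(2i)}$ be the corresponding coordinates.

We claim that $\int\eta_z(\dot z)\,dt\ne0$ for some $\phi$. Suppose not. After subtracting an exact form, we may write $\eta=\sum_{i\le r-2}\eta_i\,dx_i$. The integrand is a homogeneous differential polynomial in $\phi$ whose Euler–Lagrange expression vanishes. By Euler's identity and integration by parts, it equals $\dot P$ for a differential polynomial $P$.

Since $\dot P$ does not contain $\phi^{(2r-1)}$, the polynomial $P$ has order at most $2r-3$. Hence $\dot P$, and with it every $\eta_i$, is affine in $x_{r-1}$. So $d\eta_z(\hat b,p_i)=\partial\eta_i/\partial x_{r-1}$ is independent of $x_{r-1}$. It is also homogeneous of degree $k\ge1$, so it vanishes at $z=\hat b$. This contradicts $\hat b\notin\mathcal Z$ and proves the claim.

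Fix such a $\phi$ with support in $(0,T)$. By controllability and the implicit function theorem, an $O(\varepsilon^2)$ correction of $\varepsilon u$ returns the nonlinear model to rest at time $T$. Then $\hat z=\varepsilon z+O(\varepsilon^2)$ in $C^1$, and the supplied work is

$$\oint\omega=-\varepsilon^{k+2}\int\eta_z(\dot z)\,dt+O(\varepsilon^{k+3}).$$

As $k+2$ is odd, this is negative for small $\varepsilon$ of the right sign. The correction and the work depend continuously on $D$, which proves (b). ∎

The closed-cycle argument in Step 2 is classical for rate-type materials; see Bernstein [2]. The Jordan identity is also known as an integrability condition for certain Hessian metrics [11].

**Example 1.** Let all $k_j$ be equal and $\ell\ge4$. Take compatible bases with $\operatorname{span}U$ spanned by $\mathbf 1$, $\mathbf c=(\cos\frac{2\pi j}{\ell})_j$ and $\mathbf s=(\sin\frac{2\pi j}{\ell})_j$. Then $\mathbf c\circ\mathbf c=\mathbf s\circ\mathbf s=\frac12\mathbf 1$ and $\mathbf c\circ\mathbf s=0$. This is the nonassociative Jordan algebra of symmetric $2\times2$ matrices. The model is passive, and its spring state is a positive definite matrix.

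**Example 2.** Let $\ell\ge3$ and clamp the first particle. That is, take compatible bases with $\operatorname{span}V=\operatorname{span}(e_2,\dots,e_\ell)$, so that $\operatorname{span}U=\{z:\sum_jz_j/k_j=0\}$. Let $\mu_2,\mu_3$ be the moments of $z$ for the normalized weights $1/k_j$. Then

$$z\circ z^3-z^2\circ z^2=\mu_2(z\odot z-\mu_2\mathbf 1)-\mu_3z ,$$

which is nonzero whenever $z$ has three distinct entries. For $b=e_2$, the vector $U\hat b$ is a multiple of $(-k_1,k_2,0,\dots,0)$, and the linearized chain is controllable from its end. Under weak damping, one force on the second particle therefore extracts unlimited work.

Typical first-level interpolation bases also fail the criterion.

**Proposition 1.** *Let $2\le r<\ell$. Let $V$ and $U$ span the vectors $q(\sigma_i)$ and $z(\sigma_i)$, $i=1,\dots,r$. For almost all $\sigma\in(0,\infty)^r$, the model (5), (8) is not passive.*

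*Proof.* The bases are compatible. The Jordan identity is a closed condition on $\operatorname{span}U$ and a rational condition on $\sigma$. It suffices to find one non-Jordan subspace in the closure of the family.

Send $\sigma_3,\dots,\sigma_r$ to infinity, distinct and in fixed ratios. By (7) and the Vandermonde determinant, their vectors span $e_1,\dots,e_{r-2}$ in the limit. These coordinates split off as a direct summand, and the remaining ones obey (7) up to a common factor. So we may assume $r=2$ and $\ell\ge3$.

Take $\sigma_1^{-2}=t$ and $\sigma_2^{-2}=2t$ with $t\to0$. By (7), the subspace has the echelon basis

$$u_1=e_1-\tfrac{2c_3}{c_1}t^2e_3+o(t^2),\qquad u_2=e_2+\tfrac{3c_3}{c_2}t\,e_3+o(t),$$

where the remainders vanish in the first two coordinates.

Suppose the product is Jordan. For small $t$, the elements $z=u_1+2u_2$ and $z^2$ form a basis, so all multiplication operators commute. Let $a,a'$ be common orthonormal eigenvectors. Then $a\circ a'$ is a multiple of both, hence zero. So $a\odot a'$ is orthogonal to $\mathbf 1$, $u_1$ and $u_2$.

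Consequently, the matrix of inner products of $\mathbf 1,u_1,u_2$ with $u_1\odot u_1$, $u_2\odot u_2$ and $t^{-3}u_1\odot u_2$ is singular. But its columns tend to nonzero multiples of $(1,1,0)$, $(1,0,1)$ and $(1,0,0)$, a contradiction. ∎

### 3.2 Two differentiations

To allow any positive scaling of the auxiliary equations, we multiply (4) by $U^{\mathsf T}\Theta$ with a positive diagonal matrix $\Theta$. Put

$$\hat E=U^{\mathsf T}\Theta\kappa^{-1}U,\qquad J(z)=U^{\mathsf T}\Theta\operatorname{diag}(\mathbf 1+Uz)\Gamma V .$$

**Theorem 2.** *Let $G$ and $J(0)$ be nonsingular. If the reduced model of (4) is passive, then $\operatorname{span}U$ is spanned by the indicator vectors of $r$ disjoint sets of springs, and $\operatorname{span}V=M^{-1}\Gamma^{\mathsf T}\Theta\operatorname{span}U$. For $\Theta=I$, these conditions are also sufficient.*

*In particular, for all but finitely many $\sigma\in\mathbb C$, no such model with $r<\ell$ and $z(\sigma)\in\operatorname{span}_{\mathbb C}U$ is passive.*

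*Proof.* By (5),

$$M^{-1}(f-DV\hat v-\Gamma^{\mathsf T}U\hat z)=V\dot{\hat v}+\rho,\qquad\rho\in\mathcal N:=\ker V^{\mathsf T}M . \tag{11}$$

With $p=\hat E\dot{\hat z}-J(\hat z)\hat v$, the projection of (4) becomes

$$\dot p=Q(\hat z)\rho,\qquad Q(z)\rho:=U^{\mathsf T}\Theta\big[(\mathbf 1+Uz)\odot\Gamma\rho\big].$$

We may prescribe any small smooth $\hat z(t)$ and any smooth $\rho(t)\in\mathcal N$ that vanish near $t=0$. They determine $p$, then $\hat v$, and then $f$ by (11).

Suppose $p_0=Q(z_0)\rho_0\ne0$ for some small $z_0$ and some $\rho_0\in\mathcal N$. Move $\hat z$ to $z_0$ with $\rho=0$. Hold it there and use $\rho$ to set $p=\varepsilon p_0$. Then, with $\rho=0$, move to $z_1=\delta GJ(0)^{-1}p_0$ and stay there. From then on, $\hat v=-\varepsilon J(z_1)^{-1}p_0$ is constant, and the power (6) equals

$$-\varepsilon\langle z_1,GJ(z_1)^{-1}p_0\rangle+O(\varepsilon^2).$$

This is a negative constant if first $\delta>0$ and then $\varepsilon>0$ are chosen small. Passivity therefore forces the affine function $Q$ to vanish identically on $\mathcal N$.

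At $z=0$, comparing dimensions gives $\Gamma\mathcal N=(\Theta\operatorname{span}U)^\perp$. This is the stated condition on $V$. The linear part of $Q$ then shows that $\operatorname{span}U$ is closed under $\odot$. An $r$-dimensional subalgebra of $(\mathbb R^\ell,\odot)$ is spanned by the indicators of $r$ disjoint sets.

Conversely, for $\Theta=I$ these conditions give $p\equiv0$, so the model coincides with (5), (8). The weighted projection onto $\operatorname{span}U$ averages over each set, and hence $U(a\circ z)=Ua\odot Uz$. This product is Jordan, so Theorem 1 applies.

Finally, (7) shows that the entries of $z(\sigma)$ are distinct nonzero rational functions. For all but finitely many $\sigma$, they take $\ell$ distinct nonzero values. A vector in the span of $r$ disjoint indicators has at most $r$ such values. ∎

## 4 Liftings with only passive projections

We now look for a better choice of auxiliary variables.

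### 4.1 Finite-dimensional liftings

Consider any mechanical system

$$M\ddot q+D\dot q+\nabla\Phi(q)=f, \tag{12}$$

with symmetric $M\succ0$ and $D\succeq0$, and a smooth potential with $\Phi(0)=0$ and $\nabla\Phi(0)=0$. A *finite lifting* is a system

$$\dot x=Ax+H(x,x)+N(f)x+Bf,\qquad y=Cx, \tag{13}$$

together with a $C^1$ map $\varphi\colon\mathbb R^{2\ell}\to\mathbb R^n$. Here $H$ is symmetric bilinear and $N(f)=\sum_jf_jN_j$. We require that $\varphi(0)=0$, that $C\varphi(q,v)=v$, and that $\varphi$ maps all solutions of (12) to solutions of (13).

The lifting is *projection-passive* if its orthogonal projections onto all subspaces are passive. Other inner products on $\mathbb R^n$ are covered by a change of coordinates.

**Lemma 1.** *Let $\ell\ge2$. A finite lifting is projection-passive if and only if, after multiplying $x$ by a positive constant,*

$$C=B^{\mathsf T},\quad N_j^{\mathsf T}=-N_j,\quad\langle x,H(x,x)\rangle=0,\quad\langle x,Ax\rangle\le0\quad\text{for all }x. \tag{14}$$

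*Proof.* Conditions (14) are inherited by projections and give $\frac{d}{dt}\frac12|x|^2\le f^{\mathsf T}y$. So they are sufficient.

For necessity, note that $B=\partial_v\varphi(0)M^{-1}$, so $CB=M^{-1}$. Take a unit vector $w$ with $b=B^{\mathsf T}w\neq0$. The projection onto $w$ is

$$\dot\xi=\alpha\xi+h\xi^2+(b+\xi\nu)^{\mathsf T}f,\qquad y=\xi\,Cw,$$

where $\alpha=\langle w,Aw\rangle$, $h=\langle w,H(w,w)\rangle$ and $\nu_j=\langle w,N_jw\rangle$. Every small $\xi\ne0$ can be reached. It can then be held forever by any $f$ in an affine hyperplane with normal $b+\xi\nu$. The power must be nonnegative on this hyperplane, so $Cw$ is a multiple of $b+\xi\nu$.

Letting $\xi\to0$ gives the polynomial identities $(Cw)_ib_j=(Cw)_jb_i$. The $\ell\ge2$ linear forms $b_j(w)$ are independent, hence coprime, so $C=\lambda B^{\mathsf T}$. Since $CB=M^{-1}$, we have $\lambda>0$, and we rescale to $\lambda=1$. Then $\nu$ is a multiple of $b$. By the same coprimality, $\langle x,N_jx\rangle=\mu(x)(B^{\mathsf T}x)_j$ for a single linear form $\mu$.

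Next, project onto a plane on which $B^{\mathsf T}$ is injective. Every small loop in this plane can be tracked, and the supplied work is

$$\int\frac{\langle x,\dot x-Ax-H(x,x)\rangle}{1+\mu(x)}\,dt .$$

Fast traversal in both directions shows that $\langle x,dx\rangle/(1+\mu(x))$ is closed. This forces $\mu=0$ on the plane. Such planes cover a dense set, so $\mu=0$ and the $N_j$ are skew-symmetric.

In the scalar projection, every $\xi\in\mathbb R$ can now be reached and held, with power $-\xi^2(\alpha+h\xi)$. Hence $h=0$ and $\alpha\le0$, which extends to all $w$ by continuity. ∎

**Theorem 3.** *Let $\ell\ge2$. System (12) has a projection-passive finite lifting if and only if there are a map $w\colon\mathbb R^\ell\to\mathbb R^s$, vectors $g_i$ and matrices $S_i$ such that*

$$\Phi=\tfrac12|w|^2,\qquad w(0)=0,\qquad\partial w/\partial q_i=g_i+S_iw\quad(i=1,\dots,\ell). \tag{15}$$

*Proof.* Given (15), take $x=(M^{1/2}v,w)$ and

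$$M\dot v=f-Dv-\big(\langle w,g_i+S_iw\rangle\big)_i,\qquad\dot w=\sum_iv_i(g_i+S_iw). \tag{16}$$

This lifting satisfies (14).

For the converse, change coordinates so that $M=I$, and assume (14). After projecting onto the span of the image of $\varphi$, we may assume that this image spans $\mathbb R^n$. Comparing the terms with and without $f$ in $\frac{d}{dt}\varphi$ gives

$$\partial_{v_j}\varphi=N_j\varphi+Be_j,\qquad \partial_q\varphi\,v-\partial_v\varphi\,(Dv+\nabla\Phi)=A\varphi+H(\varphi,\varphi). \tag{17}$$

Differentiating $B^{\mathsf T}\varphi=v$ yields $B^{\mathsf T}B=I$ and $B^{\mathsf T}N_j=0$. By skew-symmetry, $N_jB=0$. With $w(q)=\varphi(q,0)$, the first identity in (17) now gives

$$\varphi=Bv+\psi,\qquad\psi=e^{N(v)}w(q),\qquad|\varphi|^2=|v|^2+|w(q)|^2 .$$

Insert $v=ta$ into the second identity. As $t\to\infty$, $\psi$ stays bounded, and

$$t\,e^{tN(a)}w'(q)a=t^2H(Ba,Ba)+t\big[(AB+BD)a+N(Da)\psi+2H(Ba,\psi)\big]+O(1).$$

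Hence $H(Ba,Ba)=0$. Since $N(a)$ is skew-symmetric, $e^{tN(a)}\to I$ along some sequence $t\to\infty$. Dividing by $t$ and passing to the limit gives

$$w'(q)a=(AB+BD)a+N(Da)w+2H(Ba,w).$$

This is the differential equation in (15).

Finally, $\frac{d}{dt}\frac12|\varphi|^2\le f^{\mathsf T}v$ means that $\langle\nabla(\frac12|w|^2-\Phi),v\rangle\le v^{\mathsf T}Dv$ for all $q$ and $v$. The gradient must vanish, so $\Phi=\frac12|w|^2$. ∎

The construction (16) is the energy quadratization idea of [15]. The new part of Theorem 3 is that no other finite lifting enlarges the class of potentials.

**Corollary 1.** *The Toda lattice with $\ell\ge2$ has no projection-passive finite lifting.*

*Proof.* By (2), $\Phi(-te_1)=t+O(1)$ as $t\to\infty$. Under (15), $w(-te_1)$ solves an affine differential equation with constant coefficients, so its entries are exponential polynomials. An exponential polynomial that is $o(t)$ on $[0,\infty)$ is bounded there. This contradicts $|w(-te_1)|^2\sim2t$. ∎

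The same argument shows that no constant shift of (2) is a finite sum of squares of exponential polynomials. That is the form of the potential energy in [15, (20)–(21)].

### 4.2 An exact infinite lifting

With infinitely many squares, the obstruction disappears. The identity

$$\frac{(e^{\lambda\xi}-1)^2}{2\lambda}=\frac{e^{2\lambda\xi}-1}{2\lambda}-\frac{e^{\lambda\xi}-1}{\lambda}$$

telescopes over $\lambda=k/2,k/4,\dots$ to $(e^{k\xi}-1)/k-\xi$. This is a known series for the logarithm; see Bradley [3]. Define

$$\lambda_{ji}=2^{-i}k_j,\qquad w_{ji}(q)=\lambda_{ji}^{-1/2}\big(e^{\lambda_{ji}(\Gamma q)_j}-1\big),\qquad 1\le j\le\ell,\ i\ge1 .$$

Then $\Phi=\frac12\sum_{j,i}w_{ji}^2$. Up to shifts and scaling, the variables with $i=1$ are those of Flaschka [8]. Along solutions of (1),

$$\begin{aligned}M\dot v&=f-Dv-\Gamma^{\mathsf T}F(w),\qquad F_j(w)=\sum_{i\ge1}\big(\sqrt{\lambda_{ji}}+\lambda_{ji}w_{ji}\big)w_{ji},\\ \dot w_{ji}&=\big(\sqrt{\lambda_{ji}}+\lambda_{ji}w_{ji}\big)(\Gamma v)_j .\end{aligned}\tag{18}$$

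Indeed, $F_j(w(q))=\sum_i(e^{2\lambda_{ji}(\Gamma q)_j}-e^{\lambda_{ji}(\Gamma q)_j})=z_j$.

System (18) has the form (13), with $N=0$ and $y=v$, on the Hilbert space with norm $\|x\|^2=v^{\mathsf T}Mv+\sum w_{ji}^2$. It satisfies (14), with $\langle x,Ax\rangle=-v^{\mathsf T}Dv$. Put $k=\max k_j$ and $m=\min m_j$. From $\|\Gamma\|\le2$, $\sum_i\lambda_{ji}=k_j$ and $\lambda_{ji}\le k/2$, we get

$$\|A\|\le c_A:=\max_j(d_j/m_j)+2\sqrt{k/m},\qquad\|H\|\le c_H:=k/\sqrt m .$$

### 4.3 Passive interpolation

Let $(\sigma,\Lambda)$ be admissible. Insert the formal solution from Section 2.2 into $w(q)$, and let $w_\beta$ be the coefficient of $\varepsilon^\beta e^{s_\beta t}$. Expanding the exponential shows that

$$(w_\beta)_{ji}=\sqrt{\lambda_{ji}}\;p_{\beta,j}(\lambda_{ji}) \tag{19}$$

for polynomials $p_{\beta,j}$ of degree less than $|\beta|$.

**Theorem 4.** *Let $\mathcal X=\mathcal V\oplus\mathcal U$ be a real finite-dimensional subspace, split according to $(v,w)$. Let $\hat x$ and $\hat y$ be the state and output of the orthogonal projection of (18) onto $\mathcal X$, starting at rest.*

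**(a)** *The reduced model is passive. Its solutions exist for all times and satisfy $\|\hat x(t)\|\le\int_0^t|M^{-1/2}f|\,ds$. If $D\succ0$, then $\|D^{1/2}\hat y\|_{L_2}\le\|D^{-1/2}f\|_{L_2}$.*

**(b)** *If $v_\beta\in\mathcal V_{\mathbb C}$ and $w_\beta\in\mathcal U_{\mathbb C}$ for all $\beta\in\Lambda$, the reduced model reproduces every $v_\beta$, $\beta\in\Lambda$. It therefore interpolates the corresponding symmetric transfer functions of the lattice.*

**(c)** *Let $x=(v,w(q))$ be the lifted lattice trajectory for the same input, with energy at most $\varrho^2/2$ on $[0,t]$. With $\delta(s)=\operatorname{dist}(x(s),\mathcal X)$,*

$$\|x(t)-\hat x(t)\|\le\delta(t)+(c_A+2c_H\varrho)\int_0^te^{c_H\varrho(t-s)}\delta(s)\,ds .$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal X$.

(a) We have $\frac{d}{dt}\frac12\|\hat x\|^2=f^{\mathsf T}\hat y-\hat y^{\mathsf T}D\hat y$. All claims follow by integration and the Cauchy–Schwarz inequality.

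(b) The coefficients $x_\beta=(v_\beta,w_\beta)$ satisfy

$$(s_\beta-A)x_\beta=\sum_{\beta'+\beta''=\beta}H(x_{\beta'},x_{\beta''})+Bf_\beta,$$

where $f_\beta=b$ for $|\beta|=1$ and $f_\beta=0$ otherwise. Since $x_\beta\in\mathcal X_{\mathbb C}$, applying $\Pi$ shows that they also solve the reduced recursion.

That recursion has a unique solution. Indeed, suppose $(s_\beta-\Pi A)x=0$ with $x=(v,w)\in\mathcal X_{\mathbb C}$. Then $\operatorname{Re}s_\beta\,\|x\|^2+v^{\mathsf H}Dv=0$. If $\operatorname{Re}s_\beta>0$, this gives $x=0$. Otherwise $D\succ0$ gives $v=0$, and the second block row gives $s_\beta w=0$.

(c) Put $\bar x=\Pi x$ and $e=\hat x-\bar x$, and note that $\|x\|\le\varrho$. Polarizing $\langle x,H(x,x)\rangle=0$ gives

$$\langle e,H(\hat x,\hat x)-H(\bar x,\bar x)\rangle=-\langle\bar x,H(e,e)\rangle .$$

Together with $\langle e,Ae\rangle\le0$, this yields

$$\tfrac{d}{dt}\tfrac12\|e\|^2\le c_H\varrho\|e\|^2+(c_A+2c_H\varrho)\,\delta\,\|e\| .$$

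Gronwall's lemma completes the proof. ∎

**Remark 1.** No truncation of (18) is needed. Each $q_\beta$ requires one tridiagonal solve of size $\ell$. By (19), each $w_\beta$ is stored as $|\beta|$ vectors of length $\ell$. All infinite sums in the reduced matrices are combinations of

$$\sum_{i\ge1}\lambda_{ji}^{\,p}=\frac{k_j^p}{2^p-1},\qquad1\le p\le2\max_{\beta\in\Lambda}|\beta| .$$

If the interpolation data are closed under conjugation, one can take $\dim\mathcal V,\dim\mathcal U\le|\Lambda|$. For the first three levels, this is the count obtained from [1, Theorem 1(a)] followed by split congruence [9]. In terms of the time integral of $\hat x$, the model has the second-order form of [1], with identity mass matrix, zero stiffness matrix and only velocity-velocity products.

For interpolation alone, the lifting does not have to be exact. This extends the construction to other potentials.

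**Corollary 2.** *Suppose $\nabla^2\Phi(0)\succ0$ in (12). For admissible interpolation data closed under conjugation, there is a passive quadratic model with at most $2|\Lambda|$ states that reproduces every $v_\beta$, $\beta\in\Lambda$.*

*Proof.* Let $\pi_d(q)$ list the monomials of degree $d$, and let $\pi=(\pi_1,\dots,\pi_L)$. We construct $P\succ0$ with $\Phi-\frac12\pi^{\mathsf T}P\pi=O(|q|^{L+2})$ by induction on $L$. For $L=1$, take the Hessian.

For $L\ge2$, write the degree-$(L+1)$ part of the previous error as $\pi_1^{\mathsf T}Z\pi_L$. Border $P$ with $Z$ and $Z^{\mathsf T}$ in the blocks $(1,L)$ and $(L,1)$, with $cI$ in the block $(L,L)$, and with zeros elsewhere. For large $c$, the result is positive definite. The new diagonal block contributes only in degree $2L\ge L+2$.

Now take $L=\max|\beta|$. The modified potential has the same $v_\beta$, and $w=P^{1/2}\pi$ satisfies (15) for it. The proofs of Theorem 4(a) and (b) apply unchanged to (16). ∎

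## 5 Conclusions

Preserving second-order and block structure does not preserve the energy balance of the Toda lattice. For the standard liftings and the split projections considered here, passivity imposes a rigid algebraic condition on the bases. No finite lifting makes all orthogonal projections passive. The lifting (18) does, and its interpolatory projections are finite, computable and of the usual order.

Three questions remain open. Theorem 1 assumes equal block sizes, and we have not treated larger auxiliary bases. Its single-input part requires weak damping, so we have no criterion for strongly damped models with one input. Finally, Theorem 4 gives bounded states for integrable inputs but not asymptotic stability. We have not run numerical experiments, so the accuracy of these interpolants relative to [1, 5, 6] remains to be measured.
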